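# The Computational Price of Kantorovich Ambiguity: An Optimal Relaxation and a Threshold at Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic programs whose distribution is only known to lie in a Kantorovich (Wasserstein) ball of order $r$ around a discrete measure. The support is unrestricted and the loss is a sum of maxima of affine functions. We ask by which factor the radius must be enlarged before the worst case expectation can be bounded in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$. For the Euclidean ground norm and $1\le r\le2$, the threshold is exactly the gap of an explicit semidefinite relaxation. This holds for every class of summands that is closed under positive scaling and linear substitutions. For sums of expected shortfalls the threshold equals $2^{-1/2}\,\Gamma(1-r/2)^{1/r}$ if $r<2$, and no constant factor is possible if $r\ge2$. For the same losses and the $\ell_p$ ground norm, a constant factor is possible if and only if $p=1$ or $r<2\le p$.

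**Keywords:** robust optimization; Kantorovich distance; expected shortfall; semidefinite programming; hardness of approximation

## 1 Introduction

This paper determines how accurately stochastic programs with convex piecewise linear losses can be robustified in polynomial time. It builds on the framework of Wozabal [23].

Let $\hat P=\sum_{i=1}^np_i\delta_{\xi_i}$, with $p_i>0$, be a reference measure on $\mathbb R^d$. The Kantorovich distance of order $r\ge1$ is
$$d_r(P,Q)=\inf_\gamma\Big(\int|\xi-\xi'|^r\,d\gamma(\xi,\xi')\Big)^{1/r},$$
where $\gamma$ ranges over the couplings of $P$ and $Q$. Until Section 5.3 the norm $|\cdot|$ is Euclidean. The ambiguity set $\mathcal B^r_\epsilon$ consists of all probability measures $Q$ on $\mathbb R^d$ with $d_r(\hat P,Q)\le\epsilon$. We consider the robust problem
$$\begin{array}{rl}\min_{x\in X}&\sup_{Q\in\mathcal B^r_\epsilon}\mathbb E_Qf^0(x,\xi)\\ \text{s.t.}&\mathbb E_Qf^l(x,\xi)\le0\quad\forall Q\in\mathcal B^r_\epsilon,\ l=1,\dots,I.\end{array}\tag{1}$$
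Here $X$ is a polytope, and every loss has the form
$$f(\xi)=\sum_{k=1}^Kf_k(\xi),\qquad f_k(\xi)=\max_j\,(a_{kj}^\top\xi+b_{kj}),\tag{2}$$
with coefficients that are affine in $x$. We call the $f_k$ the *terms* of $f$. The basic example is a sum of expected shortfalls $\mathbb E\max(a-w^\top\xi,0)$ of several portfolios $w$, all evaluated under the same measure. Simple recourse costs have the same form. For fixed $x$, the quantity to be computed is
$$R_r(\epsilon)=\sup_{Q\in\mathcal B^r_\epsilon}\mathbb E_Qf.\tag{3}$$

Wozabal reduces such problems to measures with $n+3$ atoms, whatever the dimension and the order. The reduced problem is non-convex, and for a single shortfall he treats it by a local method. For sums it is NP-hard. It is therefore natural to ask how much additional conservatism a decision maker has to accept in exchange for tractability.

Fix a rational order $r$. A **$\kappa$-approximation** is an algorithm that takes rational data $f,\hat P,\epsilon>0$ and a rational tolerance $\eta>0$, runs in time polynomial in their encoding length, and returns a number $V$ with
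$$R_r(\epsilon)\le V\le R_r(\kappa\epsilon)+\eta.$$
Thus $V$ protects against the given ball and is, up to $\eta$, no more pessimistic than a ball that is $\kappa$ times larger. Assuming $\mathrm P\ne\mathrm{NP}$, we prove the following.

i. Let $1\le r\le2$, and let the terms come from a class that is closed under positive scaling and linear substitutions. Then the infimum of the achievable factors $\kappa$ equals the gap of one explicit semidefinite relaxation (Theorem 4.3).

ii. For sums of shortfalls this infimum is
$$\kappa_r=2^{-1/2}\,\Gamma(1-r/2)^{1/r}\qquad(1\le r<2).\tag{4}$$
For terms with at most $h$ pieces it lies between $\kappa_r$ and $\sqrt h\,\kappa_r$. For $r\ge2$ no constant factor is achievable, even for shortfalls (Theorem 5.1).

iii. For sums of shortfalls and the $\ell_p$ ground norm, a constant factor is achievable if and only if $p=1$ or $r<2\le p$ (Theorem 5.2).

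The hardness in (ii) and (iii) already occurs for $n=1$. So the order, which does not affect the bound on the number of atoms, decides whether good atoms can be found.

Section 2 reviews earlier work. Section 3 introduces the relaxation and Section 4 proves its optimality. Section 5 computes the gap for shortfalls and treats other norms, and Section 6 concludes.

## 2 Overview of related literature

Kantorovich balls were used for portfolio selection in [20], with the atoms kept fixed. The bound of $n+3$ free atoms in [23] was lowered to $n+2$ in [19] and to $n+1$ in [11, 24]. Duality theory [6, 11, 17] gives a convex program of polynomial size when the loss is a single maximum of affine functions. A sum of $K$ maxima can have exponentially many pieces, so this does not solve (3).

Hanasusanto and Kuhn [14] reformulate two-stage problems of order two as copositive programs. They obtain a linear program for order one with the $\ell_1$ norm and unrestricted support. They also compare semidefinite approximations, including quadratic decision rules, numerically. Convergent semidefinite hierarchies are studied in [10], and approximation algorithms for combinatorial two-stage problems in [16]. To our knowledge, no approximation threshold for (3) was known for any order $r>1$.

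The ingredients of our relaxation are standard. Quadratic decision rules, and the practice of measuring an approximation by an enlargement of the uncertainty set, are described in [2]. Semidefinite moment bounds for a single term appear in [3]. Scarf's mean-variance bound [22] is known to be generated by a Student distribution with two degrees of freedom [8], and we use this fact in Section 5.

For $r=1$, problem (3) amounts to computing the Lipschitz constant of $f$. For shortfalls, the value $\kappa_1=\sqrt{\pi/2}$ is the constant in Nesterov's $\pi/2$ theorem [18]. Its optimality was proved by Khot and Naor [15] under the Unique Games Conjecture, and by Briët, Regev and Saket [7] under $\mathrm P\neq\mathrm{NP}$. These results, like the framework of [5], concern homogeneous objectives. For $r>1$ the positions of the kinks of $f$ matter, and they produce the divergence in (4).

The idea of turning gaps of a relaxation into hardness goes back to Raghavendra [21], for constraint satisfaction under the Unique Games Conjecture. Our reduction uses the subspace method of Guruswami, Raghavendra, Saket and Wu [13], as presented in [7]. What is new is the transfer of every gap of the relaxation of (3) into NP-hardness, and the evaluation of the gap.

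## 3 Relaxing the problem

A transportation plan moves mass from $\xi_i$ to points $\xi_i+u$, and all terms of the loss see the same $u$. We let each term choose its own random displacement, and require agreement only in the first two moments.

**Definition 3.1 (Relaxed move).** A *relaxed move of length $t$* consists of a vector $m$, a matrix $\Sigma\succeq0$ and finitely valued random vectors $X_1,\dots,X_K$ such that
$$|m|^2+\operatorname{tr}\Sigma\le t^2,\qquad\mathbb EX_k=m,\qquad\operatorname{Cov}X_k\preceq\Sigma.$$
Its value at $\xi$ is $\sum_k\mathbb Ef_k(\xi+X_k)$. The supremum of these values is denoted by $F(\xi,t)$.

**Definition 3.2 (Relaxed plan).** A *relaxed plan* is a finite family of relaxed moves, indexed by $\alpha\in A$, with lengths $t_\alpha$, starting points $\xi_{i(\alpha)}$ and masses $\mu_\alpha\ge0$ such that $\sum_{i(\alpha)=i}\mu_\alpha=p_i$. Its value is the $\mu$-weighted sum of the values of its moves. We write $\bar R_r(\epsilon)$ for the supremum of the values of plans with $\sum_\alpha\mu_\alpha t_\alpha^r\le\epsilon^r$.

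Put $\Lambda=\sum_k\max_j|a_{kj}|$. Constant displacements are relaxed moves, and $\mathbb E|X_k|\le t$ for every move of length $t$. Hence
$$\max_{|u|\le t}f(\xi+u)\le F(\xi,t)\le f(\xi)+\Lambda t.\tag{5}$$

The first formula in the next lemma is the usual duality [6, 11].

**Lemma 3.1.** *For $\epsilon>0$,*
$$R_r(\epsilon)=\min\Big\{\lambda\epsilon^r+\sum_ip_i\psi_i:\ \lambda\ge0,\ f(\xi_i+u)\le\psi_i+\lambda|u|^r\ \ \forall i,u\Big\},\tag{6}$$
$$\bar R_r(\epsilon)=\min\Big\{\lambda\epsilon^r+\sum_ip_i\psi_i:\ \lambda\ge0,\ F(\xi_i,t)\le\psi_i+\lambda t^r\ \ \forall i,\ t\ge0\Big\}.\tag{7}$$

*Proof.* Every feasible $(\lambda,\psi)$ in (7) bounds the value of every admissible plan. Conversely, $\bar R_r$ is a finite nondecreasing function of the budget $\epsilon^r\in[0,\infty)$, and it is concave because plans can be mixed. Let $\lambda\ge0$ be a supergradient at $\epsilon^r$. Plans with one move for each atom give
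$$\sum_ip_i\big(F(\xi_i,t_i)-\lambda t_i^r\big)\le\bar R_r(\epsilon)-\lambda\epsilon^r\qquad\text{for all }t_1,\dots,t_n\ge0.$$
So $\psi_i=\sup_t(F(\xi_i,t)-\lambda t^r)$ attains the bound. The proof of (6) is the same. □

Let $A_{kj}$ be the symmetric matrix, indexed by $0,\dots,d$, whose quadratic form at $(1,u)$ equals $a_{kj}^\top(\xi+u)+b_{kj}$.

**Lemma 3.2.** *For $t>0$,*
$$F(\xi,t)=\max\Big\{\sum_{k,j}\langle A_{kj},Z_{kj}\rangle:\ Z_{kj}\succeq0,\ \sum_jZ_{kj}=Z\ \ \forall k,\ Z_{00}=1,\ \sum_{l=1}^dZ_{ll}\le t^2\Big\}\tag{8}$$
$$=\min\Big\{\gamma+\nu t^2:\ \nu\ge0,\ Y_k\succeq A_{kj}\ \ \forall k,j,\ \sum_kY_k\preceq\operatorname{diag}(\gamma,\nu,\dots,\nu)\Big\}.\tag{9}$$

*Proof.* Given a move, partition the outcomes of $X_k$ according to a maximizing piece $j$. Let $Z_{kj}$ be the expectation of $(1,X_k)(1,X_k)^\top$ over the $j$-th part. For each $k$, add $\operatorname{diag}(0,\Sigma-\operatorname{Cov}X_k)$ to one of these matrices. This gives a feasible point of (8) with the same value.

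Conversely, write
$$Z_{kj}=\begin{pmatrix}q_j&y_j^\top\\y_j&M_j\end{pmatrix},\qquad Z=\begin{pmatrix}1&m^\top\\m&M\end{pmatrix}.$$
Let $X_k$ equal $y_j/q_j$ with probability $q_j$, noting that $y_j=0$ if $q_j=0$. Then $\mathbb EX_k=m$. Since $y_jy_j^\top/q_j\preceq M_j$, we have $\operatorname{Cov}X_k\preceq\Sigma:=M-mm^\top$. The value of this move is at least the objective in (8).

Finally, (9) is the dual of the strictly feasible program (8). □

The matrices $Y_k$ are quadratic decision rules for the terms. We use a separate set of rules for each atom and each length on a geometric grid.

Let $F^\infty$ be the value of $F(0,1)$ for the loss obtained by setting all $b_{kj}=0$. Then
$$0\le F^\infty\le\Lambda,\qquad f(\xi+u)\le f(\xi)+F^\infty|u|,\qquad\inf_{t\ge0}\big(F(\xi,t)-tF^\infty\big)>-\infty.\tag{10}$$
For $\theta>1$ and $J\in\mathbb N$, let $\Phi$ be the optimal value of
$$\begin{array}{rll}\min_{\lambda\ge0,\,\psi}&\lambda+\sum_ip_i\psi_i\\ \text{s.t.}&F(\xi_i,\epsilon\theta^{-J})\le\psi_i&\forall i,\\&F(\xi_i,\epsilon\theta^j)\le\psi_i+\lambda\theta^{(j-1)r}&\forall i,\ -J<j\le J,\\&\epsilon F^\infty\le\lambda\theta^{J(r-1)}.\end{array}\tag{11}$$

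**Theorem 3.1.** *We have*
$$R_r(\epsilon)\le\Phi\le\bar R_r(\theta\epsilon)+\Lambda\epsilon\big(\theta^{-J}+\mathbf 1_{\{r>1\}}\theta^{-J(r-1)}\big).$$
*In particular, for fixed rational $r$ and $\theta$, a number $V$ with $R_r(\epsilon)\le V\le\bar R_r(\theta\epsilon)+\eta$ can be computed in polynomial time.*

*Proof.* Let $(\lambda,\psi)$ be feasible in (11). We claim that $f(\xi_i+u)\le\psi_i+\lambda(|u|/\epsilon)^r$ for all $u$. For $|u|\le\epsilon\theta^J$ this follows from (5) and the first two groups of constraints. For larger $u$, the last constraint, (10) and $f(\xi_i)\le\psi_i$ give
$$f(\xi_i+u)\le\psi_i+\lambda\theta^{J(r-1)}|u|/\epsilon\le\psi_i+\lambda(|u|/\epsilon)^r.$$
Hence $R_r(\epsilon)\le\Phi$ by (6).

Now let $(\lambda',\psi')$ be optimal in (7) at radius $\theta\epsilon$, and set
$$\lambda=\lambda'(\theta\epsilon)^r+\mathbf 1_{\{r>1\}}\Lambda\epsilon\theta^{-J(r-1)},\qquad\psi_i=\psi_i'+\Lambda\epsilon\theta^{-J}.$$
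The first group of constraints holds by (5), since $f(\xi_i)\le\psi_i'$. The second holds by (7). The last constraint follows from $F^\infty\le\Lambda$ if $r>1$. If $r=1$, it follows from $\lambda'\ge F^\infty$, which is forced by (10). This proves the upper bound.

For the computation, decrease $\theta$ slightly so that $\theta^r$ is rational, and take $J=O(1+\log(1+\Lambda\epsilon/\eta))$. The feasible set of (8) has explicit inner and outer balls in its affine hull. So the values of $F$ and $F^\infty$ can be approximated from above, to any accuracy $\eta'$, by the ellipsoid method [12]. With these values, (11) is a linear program whose optimum exceeds $\Phi$ by at most $(1+\epsilon)\eta'$. □

**Remark.** The constraints in (9) are jointly linear in $x$ and $(\gamma,\nu,Y)$. Inserting (9) into (11), and (11) into (1), therefore gives a single semidefinite program of polynomial size. Its feasible decisions are feasible for (1), and Theorem 3.1 applies to each loss at each $x$.

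## 4 Optimality of the relaxation

We show that a gap between $\bar R_r$ and $R_r$ on one instance is inherited, on larger instances, by every efficient algorithm. The starting point is the hardness of smooth label cover, from [13], in the form stated in [7, Theorem 2.1].

An instance consists of a regular graph $(\mathcal V,\mathcal E)$ and, for each edge $e$ and each end $v$ of $e$, a map $\pi_{ev}$ from $\{1,\dots,L\}$ to a finite set. A labelling $(l_v)$ satisfies $e=(v,w)$ if $\pi_{ev}(l_v)=\pi_{ew}(l_w)$.

**Theorem 4.1 (Smooth label cover).** *For every $\zeta>0$ there is $D$, and then for every $\beta>0$ there is $L$, such that it is NP-hard to decide whether some labelling satisfies all edges or every labelling satisfies less than a fraction $\zeta$ of them. The instances have the following properties.*

1. *The fibres of every $\pi_{ev}$ have at most $D$ elements.*
2. *For every $v$ and $l\neq l'$, we have $\pi_{ev}(l)=\pi_{ev}(l')$ for at most a fraction $\beta$ of the edges at $v$.*
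3. *A set containing a fraction $\omega$ of the vertices spans at least a fraction $\omega^2/2$ of the edges.*

The following consequence is implicit in [7, 13], and we include their argument. For $u=(u_1,\dots,u_N)\in(\mathbb R^L)^N$, we write $\operatorname{av}$ for the average over the blocks $u_v$.

**Lemma 4.1.** *For every $\delta>0$ there is $L$ such that, given a square number $N$ and a rational subspace $H\subseteq(\mathbb R^L)^N$, it is NP-hard to distinguish the following cases.*

*(Yes) Some $u^*\in H$ has a standard basis vector in every block.*

*(No) Every $u\in H$ satisfies $\operatorname{av}|u_v|_\infty\le\delta\,(\operatorname{av}|u_v|^2)^{1/2}$.*

*Proof.* Put $a=1024/\delta^4$ and $\zeta=\delta^4/(64a^2)$. Take $D$ from Theorem 4.1 and put $\beta=\delta^4/(64(4aD^2)^2)$. Use one block for each vertex, and define $H$ by
$$\sum_{l\in\pi_{ev}^{-1}(c)}u_{vl}=\sum_{l\in\pi_{ew}^{-1}(c)}u_{wl}\qquad\text{for all }e=(v,w)\text{ and all }c.\tag{12}$$
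A labelling that satisfies all edges gives (Yes).

Suppose (No) fails. Then some $u\in H$ has $\operatorname{av}|u_v|^2=1$ and $\operatorname{av}|u_v|_\infty>\delta$. Let
$$\mathcal V_0=\{v:\ |u_v|_\infty\ge\delta/4,\ |u_v|\le4/\delta\}.$$
The vertices violating either one of these two conditions contribute at most $\delta/4$ to $\operatorname{av}|u_v|_\infty$, so $\mathcal V_0$ contributes at least $\delta/2$. By the Cauchy–Schwarz inequality, $\mathcal V_0$ contains a fraction at least $\delta^2/4$ of the vertices. It therefore spans a fraction at least $\delta^4/32$ of the edges.

For $v\in\mathcal V_0$, let
$$S_v=\{l:|u_{vl}|\ge\delta/8\},\qquad S_v'=\{l:|u_{vl}|\ge\delta/(16D)\}.$$
These sets have at most $a$ and $4aD^2$ elements, respectively. Call an edge within $\mathcal V_0$ *good* if at both ends $\pi_{ev}$ is injective on $S_v'$. By property 2, at most a fraction $\beta(4aD^2)^2$ of all edges lie within $\mathcal V_0$ without being good. So good edges form a fraction at least $\delta^4/64$.

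Let $e=(v,w)$ be good. Choose $l$ with $|u_{vl}|\ge\delta/4$ and put $c=\pi_{ev}(l)$. On each side of (12), the labels outside the corresponding set $S'$ contribute at most $\delta/16$ in modulus. The left side therefore has modulus at least $3\delta/16$. The right side must then contain a label of $S_w'$. This label is unique, so it belongs to $S_w$.

Labelling each $v\in\mathcal V_0$ uniformly from $S_v$ thus satisfies each good edge with probability at least $a^{-2}$. Hence some labelling satisfies a fraction at least $\zeta$ of the edges.

Finally, repeating each block $|\mathcal V|$ times makes $N$ a square and preserves both cases. □

We also need a standard form of Lindeberg's central limit theorem.

**Lemma 4.2.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be $1$-Lipschitz. Let $U_l$ be finitely many independent centered random vectors with $|U_l|\le b$ and $\sum_l\mathbb E|U_l|^2\le s^2$. If $G$ is centered Gaussian with the covariance of $\sum_lU_l$, then*
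$$\Big|\mathbb E\varphi\Big(\sum_lU_l\Big)-\mathbb E\varphi(G)\Big|\le(2\sqrt d+1)(bs^2)^{1/3}.$$

*Proof.* Let $\varphi_\rho(z)=\mathbb E\varphi(z+\rho g)$, with $g$ standard Gaussian. Then $|\varphi-\varphi_\rho|\le\rho\sqrt d$. Gaussian integration by parts bounds the third derivative of $\varphi_\rho$ in any unit direction by $\sqrt2/\rho^2$.

Replace the $U_l$, one at a time, by Gaussian vectors $G_l$ with the same covariances. We have $\mathbb E|U_l|^3\le b\,\mathbb E|U_l|^2$ and $\mathbb E|G_l|^3\le3^{3/4}b\,\mathbb E|U_l|^2$. By Taylor's formula, the expectation of $\varphi_\rho$ changes in total by at most
$$\frac{\sqrt2\,(1+3^{3/4})}{6\rho^2}\,bs^2\le\frac{bs^2}{\rho^2}.$$
Take $\rho=(bs^2)^{1/3}$. The case $bs^2=0$ is trivial. □

**Theorem 4.2.** *Fix a rational instance $(f,\hat P)$, a relaxed plan of value $V$, and $\delta>0$. Consider rational instances $(f',\hat P')$ with $\hat P'=\sum_ip_i\delta_{\xi_i'}$ whose terms are positive multiples of the $f_k$ composed with linear maps. Write $R'$ for their worst case expectations. It is NP-hard to distinguish the following cases.*

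*(a) There are points $z_\alpha$ with $|z_\alpha-\xi'_{i(\alpha)}|\le t_\alpha$ and $\sum_\alpha\mu_\alpha f'(z_\alpha)\ge V-\delta$.*

*(b) $R'_s(\rho)\le R_s(\rho)+\delta\rho$ for all $s\in[1,2]$ and all $\rho>0$.*

*Proof.* **Normalizing the moves.** Let the move $\alpha$ be given by $m_\alpha,\Sigma_\alpha,(X_{\alpha k})_k$, and put $\sigma_\alpha^2=\operatorname{tr}\Sigma_\alpha$. We choose centered random vectors $W_{\alpha k}$, with finitely many rational values and rational probabilities, and matrices $S_\alpha$ such that
$$\operatorname{Cov}W_{\alpha k}\preceq S_\alpha,\qquad\operatorname{tr}S_\alpha\le1,\qquad\sum_{\alpha,k}\mu_\alpha\mathbb Ef_k(\xi_{i(\alpha)}+m_\alpha+\sigma_\alpha W_{\alpha k})\ge V-\delta.\tag{13}$$
If $\sigma_\alpha=0$, take $W_{\alpha k}=0$ and $S_\alpha=0$. Otherwise take a small $\vartheta>0$ and put
$$S_\alpha=(1-\vartheta)^2\Sigma_\alpha/\sigma_\alpha^2+(\vartheta/d)\,\mathrm{Id}.$$
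The covariance of $(1-\vartheta)(X_{\alpha k}-m_\alpha)/\sigma_\alpha$ is strictly below $S_\alpha$. A sufficiently close rational approximation of this vector, recentered, satisfies (13). Let $M$ bound all $|W_{\alpha k}|$.

**The new instance.** Apply Lemma 4.1 with a parameter $\delta'$ to be fixed below, and let $\Pi$ be the orthogonal projection onto $H$. The new variables are $z\in\mathbb R^d$ and $y=(y^\alpha)_{\alpha\in A}$, with $y^\alpha\in(\mathbb R^L)^N$. Put $u^\alpha=\sqrt N\,\Pi y^\alpha$, so that $\operatorname{av}|u^\alpha_v|^2\le|y^\alpha|^2$. With independent copies $W_{\alpha k}^{(l)}$ of the $W_{\alpha k}$, define
$$f'(z,y)=\frac1N\sum_{v=1}^N\sum_{k=1}^K\mathbb Ef_k\Big(z+\sum_{\alpha\in A}\sum_{l=1}^Lu^\alpha_{vl}W^{(l)}_{\alpha k}\Big),\qquad\xi_i'=(\xi_i,0).\tag{14}$$
Each expectation is a sum of a constant number of terms of the required form. Both $\sqrt N$ and $\Pi$ are rational, so the instance can be written down in polynomial time.

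**(Yes) implies (a).** Let $z_\alpha$ have first component $\xi_{i(\alpha)}+m_\alpha$, component $y^\alpha=\sigma_\alpha u^*/\sqrt N$, and all other components zero. Its squared distance from $\xi'_{i(\alpha)}$ is $|m_\alpha|^2+\sigma_\alpha^2\le t_\alpha^2$. Every block of $u^\alpha$ is $\sigma_\alpha$ times a basis vector. Thus
$$f'(z_\alpha)=\sum_k\mathbb Ef_k(\xi_{i(\alpha)}+m_\alpha+\sigma_\alpha W_{\alpha k}),$$
and (13) gives (a).

**(No) implies (b).** Fix $(z,y)$ and put
$$b_v=M\sum_\alpha|u_v^\alpha|_\infty,\qquad s_v^2=\sum_\alpha|u_v^\alpha|^2,\qquad C_v=\sum_\alpha|u_v^\alpha|^2S_\alpha.$$
For each $k$, the summands of the random sum in (14) are bounded by $b_v$. The covariance of the sum is at most $C_v$, and $\operatorname{tr}C_v\le s_v^2$.

Let $G_v$ be centered Gaussian with covariance $C_v$. It does not depend on $k$. Enlarging the covariance of a Gaussian vector cannot decrease the expectation of a convex function. Lemma 4.2 therefore gives
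$$f'(z,y)\le\operatorname{av}\mathbb Ef(z+G_v)+(2\sqrt d+1)\Lambda\operatorname{av}(b_vs_v^2)^{1/3}.$$
We have $\operatorname{av}s_v^2\le|y|^2$, and (No) gives $\operatorname{av}b_v\le M\delta'\sqrt{|A|}\,|y|$. By Hölder's inequality,
$$\operatorname{av}(b_vs_v^2)^{1/3}\le(\operatorname{av}b_v)^{1/3}(\operatorname{av}s_v)^{2/3}\le\big(M\delta'\sqrt{|A|}\big)^{1/3}|y|.$$
Choose $\delta'$, depending only on the fixed data, so that the error term is at most $\delta|y|$. Let $G$ be $G_v$ for a uniformly random $v$. Then
$$f'(z,y)\le\mathbb Ef(z+G)+\delta|y|,\qquad\mathbb EG=0,\qquad\mathbb E|G|^2\le|y|^2.$$

Now let $(\lambda,\psi)$ be optimal in (6) for the original instance, at order $s$ and radius $\rho$. Since $s\le2$, Jensen's inequality yields
$$\mathbb Ef(z+G)\le\psi_i+\lambda\,\mathbb E|z-\xi_i+G|^s\le\psi_i+\lambda\big(|z-\xi_i|^2+|y|^2\big)^{s/2}.$$
With $\Delta=|(z,y)-\xi_i'|$, we obtain $f'(z,y)\le\psi_i+\lambda\Delta^s+\delta\Delta$. Integrating against a coupling with $\mathbb E\Delta^s\le\rho^s$ proves (b). □

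Call a class $\mathcal C$ of terms, in arbitrary dimensions, *stable* if it is closed under multiplication by positive rationals and composition with rational linear maps. Its *gap* is
$$\operatorname{gap}_r(\mathcal C)=\inf\{\kappa\ge1:\ \bar R_r(\epsilon)\le R_r(\kappa\epsilon)\text{ for all rational }f,\hat P,\epsilon\text{ with terms in }\mathcal C\},$$
where $\inf\emptyset=\infty$. We can now state the main result.

**Theorem 4.3.** *Let $r\in[1,2]$ be rational and let $\mathcal C$ be stable. For losses with terms in $\mathcal C$:*

1. *A $\kappa$-approximation exists for every $\kappa>\operatorname{gap}_r(\mathcal C)$.*
2. *No $\kappa$-approximation exists for $1\le\kappa<\operatorname{gap}_r(\mathcal C)$, unless $\mathrm P=\mathrm{NP}$.*

*Proof.* For the first claim, apply Theorem 3.1 with a rational $\theta>1$ such that $\kappa/\theta>\operatorname{gap}_r(\mathcal C)$.

For the second, there are a rational instance, a radius $\epsilon$, and a relaxed plan with $\sum_\alpha\mu_\alpha t_\alpha^r\le\epsilon^r$ and value $V>R_r(\kappa\epsilon)$. Apply Theorem 4.2 with $\delta$ so small that $V-\delta>R_r(\kappa\epsilon)+\delta\kappa\epsilon$.

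In case (a), the measure $\sum_\alpha\mu_\alpha\delta_{z_\alpha}$ shows that $R_r'(\epsilon)\ge V-\delta$. In case (b), $R_r'(\kappa\epsilon)\le R_r(\kappa\epsilon)+\delta\kappa\epsilon$. A $\kappa$-approximation with a sufficiently small constant tolerance distinguishes the two cases. □

## 5 A concrete problem: sums of shortfalls

For $h\ge2$, let $\mathcal M_h$ be the stable class of maxima of at most $h$ affine functions. A term in $\mathcal M_2$ is a shortfall plus an affine function, and we call losses with such terms *shortfall sums*.

### 5.1 Bounding the gap from above

We show that a single heavy-tailed displacement can replace all the separate displacements of a relaxed move.

Let $g$ be standard Gaussian in $\mathbb R^d$. Let $\chi$ be the length of an independent standard Gaussian vector in $\mathbb R^2$, and put $T=g/\chi$. Up to scale, $T$ has a Student distribution with two degrees of freedom. For $q>-2$ we have $\mathbb E\chi^q=2^{q/2}\Gamma(1+q/2)$, and so
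$$\mathbb E\chi^{-r}=\kappa_r^r\qquad(1\le r<2).$$
The coordinate $T_1$ has density $\frac12(1+w^2)^{-3/2}$ and $\mathbb E|T_1|=1$. Consequently,
$$\mathbb E|b+\sigma T_1|=\sqrt{b^2+\sigma^2}.\tag{15}$$
Indeed, for $\sigma=1$ both sides are even in $b$, agree at zero and have the same second derivative.

**Lemma 5.1.** *Put $c_2=1$ and $c_h=\sqrt h$ for $h\ge3$. If $\varphi\in\mathcal M_h$ and $X$ is centered with $\operatorname{Cov}X\preceq\Sigma$, then*
$$\mathbb E\varphi(X)\le\mathbb E\varphi(c_h\Sigma^{1/2}T).$$

*Proof.* Write $X=\Sigma^{1/2}X'$, with $X'$ centered and $\operatorname{Cov}X'\preceq\mathrm{Id}$. Replacing $\varphi$ by $\varphi\circ\Sigma^{1/2}$, we may assume $\Sigma=\mathrm{Id}$. Subtracting one affine piece changes both sides equally. After this, $\varphi$ depends only on the projection onto a subspace of dimension at most $h-1$. We may therefore assume $1\le d\le h-1$.

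If $d=1$, then $\varphi$ is an affine function plus a nonnegative combination of functions $|z+b|$. By (15),
$$\mathbb E|X+b|\le\sqrt{1+b^2}=\mathbb E|T_1+b|.$$
This gives $\mathbb E\varphi(X)\le\mathbb E\varphi(T_1)$ for every convex piecewise linear function of one variable, and it settles $h=2$.

For $h\ge3$, let $\omega$ be uniform on the unit sphere and independent of everything else. Then
$$\mathbb E\varphi(X)\le\mathbb E\varphi(d\,\omega\omega^\top X)\le\mathbb E\varphi(d\,\omega T_1)\le\mathbb E\varphi(d\,\omega/\chi)\le\mathbb E\varphi\Big(\frac d{\mathbb E|g|}T\Big)\le\mathbb E\varphi(\sqrt h\,T).$$
The five steps are justified as follows.

1. This is Jensen's inequality, since $d\,\mathbb E\omega\omega^\top=\mathrm{Id}$.
2. This is the one-dimensional case, conditionally on $\omega$.
3. The function $s\mapsto\mathbb E\varphi(ds\omega)$ is even and convex, hence nondecreasing in $|s|$. Moreover $\mathbb P(|T_1|\le s)=(1+s^{-2})^{-1/2}\ge e^{-1/(2s^2)}=\mathbb P(1/\chi\le s)$.
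4. This is Jensen's inequality in the radial part of $g$.
5. The function $s\mapsto\mathbb E\varphi(sT)$ is also even and convex, and $\mathbb E|g|\ge d/\sqrt{d+1}$. □

**Lemma 5.2.** *For $1\le r<2$, we have $\mathbb E|m+\Sigma^{1/2}T|^r\le\kappa_r^r\,(|m|^2+\operatorname{tr}\Sigma)^{r/2}$.*

*Proof.* Normalize so that $|m|^2=a$ and $\operatorname{tr}\Sigma=1-a$. Jensen's inequality, followed by the tangent bound for $y^{r/2}$ at $y=\chi^{-2}$, gives
$$\mathbb E\big[|m+\Sigma^{1/2}T|^r\,\big|\,\chi\big]\le\big(\chi^{-2}+a(1-\chi^{-2})\big)^{r/2}\le\chi^{-r}+\frac{ra}2\big(\chi^{2-r}-\chi^{-r}\big).$$
Since $r\ge1$, we have $\mathbb E\chi^{2-r}=(2-r)\mathbb E\chi^{-r}\le\mathbb E\chi^{-r}$. Taking expectations proves the claim. □

**Corollary 5.1.** *If $1\le r<2$ and all terms lie in $\mathcal M_h$, then $\bar R_r(\epsilon)\le R_r(c_h\kappa_r\epsilon)$.*

*Proof.* Put $\kappa=c_h\kappa_r$ and let $(\lambda,\psi)$ be optimal in (6) at radius $\kappa\epsilon$. By Lemmas 5.1 and 5.2, a relaxed move of length $t$ has value at $\xi_i$ at most
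$$\mathbb Ef(\xi_i+m+c_h\Sigma^{1/2}T)\le\psi_i+\lambda\kappa^rt^r.$$
Hence $(\lambda\kappa^r,\psi)$ is feasible in (7) at radius $\epsilon$, with objective $R_r(\kappa\epsilon)$. □

### 5.2 Bounding the gap from below

The next example shows that nothing is lost in Corollary 5.1 when $h=2$.

**Lemma 5.3.** *Let $1\le s<2$ and $\delta>0$. There is a rational shortfall sum $f\ge0$ with $f(\xi)\le|\xi|^s+\delta|\xi|$ for all $\xi$ and $F(0,1)>\kappa_s^s-\delta$.*

*Proof.* Let $c=1/\mathbb E(g_1^+)^s$, so that $c\,\mathbb E(T_1^+)^s=\mathbb E\chi^{-s}=\kappa_s^s$. The maximum of zero and finitely many tangents of $c(z^+)^s$ has the form
$$\varphi(z)=\sum_lw_l(z-\tau_l)^+\le c(z^+)^s,\qquad w_l>0,\ \tau_l\ge0.$$
By monotone convergence we can arrange $\mathbb E\varphi(T_1)>\kappa_s^s-\delta/2$. Slightly lowering the $w_l$ and raising the $\tau_l$ makes them rational and preserves both inequalities. Put $w=\sum_lw_l$.

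Choose $d$ large. Let $a$ be a nonzero random vector with finitely many rational values and rational probabilities, coupled with $g$ so that
$$w\,\mathbb E|a-g|\le\delta,\qquad w\,\mathbb E\big||a|/\sqrt d-1\big|\le\delta/2.$$
This is possible because $\mathbb E\big||g|/\sqrt d-1\big|\le\sqrt{2/d}$. Define $f(\xi)=\mathbb E\varphi(a^\top\xi)$. Since $\varphi$ is $w$-Lipschitz,
$$f(\xi)\le\mathbb E\varphi(g^\top\xi)+\delta|\xi|\le|\xi|^s+\delta|\xi|.$$

The terms of $f$ are positive multiples of $(a^\top\xi-\tau_l)^+$, one for each $l$ and each value of $a$. For such a term put $\tau=\tau_l\sqrt d/|a|$. Let $W$ be the centered variable with the two values $\tau\pm\sqrt{1+\tau^2}$. It has variance one. By (15), $\mathbb E|W-\tau|=\mathbb E|T_1-\tau|$, and hence $\mathbb E(W-\tau)^+=\mathbb E(T_1-\tau)^+$.

Give this term the displacement $Wa/(|a|\sqrt d)$. These displacements form a relaxed move of length one, with $m=0$ and $\Sigma=\mathrm{Id}/d$. With $a$ and $T_1$ independent, its value is
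$$\mathbb E\varphi\big(|a|T_1/\sqrt d\big)\ge\mathbb E\varphi(T_1)-\delta/2>\kappa_s^s-\delta.\qquad\square$$

**Corollary 5.2.** *Let $1\le s<2$ and $\delta>0$. Given a rational shortfall sum $f\ge0$ with $f(0)=0$, it is NP-hard to distinguish*
$$\text{(a) }\max_{|\xi|\le1}f(\xi)\ge\kappa_s^s-\delta\qquad\text{from}\qquad\text{(b) }f(\xi)\le|\xi|^s+\delta|\xi|\ \text{ for all }\xi.$$

*Proof.* Apply Theorem 4.2 to the loss of Lemma 5.3, with the reference measure concentrated at zero and the plan consisting of one move. Use $\delta/2$ in both results. The original instance has $R_s(\rho)\le\rho^s+\delta\rho/2$. Testing case (b) of Theorem 4.2 with Dirac measures gives the pointwise bound. Nonnegativity and $f'(0)=0$ are visible in (14). □

**Theorem 5.1.** *Let $r\ge1$ be rational and let the ground norm be Euclidean.*

1. *If $r<2$, then $\operatorname{gap}_r(\mathcal M_2)=\kappa_r$. Shortfall sums have a $\kappa$-approximation for every $\kappa>\kappa_r$ and, unless $\mathrm P=\mathrm{NP}$, for no $\kappa<\kappa_r$.*
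2. *If $r<2$ and $h\ge3$, then $\kappa_r\le\operatorname{gap}_r(\mathcal M_h)\le\sqrt h\,\kappa_r$.*
3. *If $r\ge2$, shortfall sums have no $\kappa$-approximation for any constant $\kappa$, unless $\mathrm P=\mathrm{NP}$.*

*Both negative statements hold already for $n=1$.*

*Proof.* The upper bounds are Corollary 5.1. For the lower bounds, let $\hat P$ be concentrated at zero. If $\kappa<\kappa_r$ and $\delta$ is small, Lemma 5.3 with $s=r$ gives
$$\bar R_r(1)>\kappa_r^r-\delta>\kappa^r+\delta\kappa\ge R_r(\kappa).$$
Together with Theorem 4.3 this proves 1 and 2. The reduction preserves $n=1$.

Let $r\ge2$ and fix $\kappa$. Since $\kappa_s\to\infty$ as $s\uparrow2$, we can choose $s<2$ and $\delta>0$ with $\kappa^s+\delta\kappa<\kappa_s^s-\delta$. In case (a) of Corollary 5.2, a Dirac measure shows that $R_r(1)\ge\kappa_s^s-\delta$. In case (b), $R_r(\kappa)\le\kappa^s+\delta\kappa$, because $s\le r$. A $\kappa$-approximation would separate the two cases. □

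Table 1: The threshold for shortfall sums.

| $r$ | 1 | 1.25 | 1.5 | 1.75 | 1.9 | $\ge2$ |
|---|---|---|---|---|---|---|
| threshold | 1.253 | 1.410 | 1.669 | 2.242 | 3.374 | $\infty$ |

**Remark (Approximating the value).** Let $E(\epsilon)=R_r(\epsilon)-\mathbb E_{\hat P}f$ be the ambiguity premium. Mixing a measure with $\hat P$ shows that $E(\kappa\epsilon)\le\kappa^rE(\epsilon)$ for $\kappa\ge1$. For shortfall sums and $r<2$, the premium can therefore be approximated, up to the tolerance $\eta$, within any factor above $\kappa_r^r=2^{-r/2}\Gamma(1-r/2)$. By Corollary 5.2, every smaller factor is NP-hard, and so is every constant factor for $r\ge2$.

**Remark (Finding decisions).** The lower bounds also apply to the optimizer of (1). In the proof above, the two cases are $R_r(1)\ge V_1$ and $R_r(\kappa)\le V_0$, with constants $0\le V_0<V_1$ and $f\ge0$. Take a rational $c\in(V_0,V_1)$ and the loss $xf(\xi)+(1-x)c$, with $x\in[0,1]$.

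Suppose the worst case cost of $x$ at radius one is at most $\eta$ above the optimal value at radius $\kappa$. Then $x\le\eta/(V_1-c)$ in the first case, and $x\ge(c-V_0-\eta)/c$ in the second. For small $\eta$, finding such a decision is thus NP-hard.

### 5.3 Other ground norms

We now measure displacements by $|\cdot|_p$, where $p\ge1$ is rational or infinite. Two published results are needed.

- By Grothendieck's theorem and Pietsch's domination theorem [9, Chapters 1 and 2], there is a universal constant $K_G$ with the following property. For vectors $w_1,\dots,w_d$ of Euclidean length at most one, there is a random vector $Y$ in $[-1,1]^d$ with $|\sum_lc_lw_l|\le K_G\,\mathbb E|c^\top Y|$ for all $c\in\mathbb R^d$.
- For every $q\in(2,\infty)$, it is NP-hard to approximate the operator norm $\|A\|_{\infty\to q}$ within any constant factor [4, Section 6].

**Theorem 5.2.** *Assume $\mathrm P\ne\mathrm{NP}$ and let $r\ge1$ be rational. For the $\ell_p$ ground norm, shortfall sums have a $\kappa$-approximation for some constant $\kappa$ if and only if $p=1$ or $r<2\le p$.*

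*Proof.* Lemma 3.1 and the bounds in Theorem 3.1 hold for any norm and any function $F$ that satisfies (5) and (10) in that norm.

**The case $p=1$.** By convexity,
$$\max_{|u|_1\le t}f(\xi+u)=\max_{l,\pm}f(\xi\pm te_l).$$
Use this function as $F$ in (11). Then $\bar R_r=R_r$, and every $\kappa>1$ is achievable.

**The case $r<2\le p$.** Redefine a move of length $t$ by the condition $\big|\big((m_l^2+\Sigma_{ll})^{1/2}\big)_l\big|_p\le t$. In (8), the last constraint becomes $|(Z_{11},\dots,Z_{dd})|_{p/2}\le t^2$. It is convex, so the ellipsoid method still applies. The bounds (5) and (10) hold with $\sqrt d\,\Lambda$ in place of $\Lambda$.

Given a move, let $D=\operatorname{diag}(\sqrt{\Sigma_{ll}})$ and $w_l=\Sigma^{1/2}e_l/D_{ll}$, with $w_l=0$ if $D_{ll}=0$. The first result above gives a vector $Y$, which we take independent of $T_1$, such that
$$\sqrt{a^\top\Sigma a}\le K_G\,\mathbb E|a^\top DY|\qquad\text{for all }a.$$
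Put $U=m+K_GT_1DY$, which has mean $m$. By (15) and Jensen's inequality,
$$\mathbb E|b+a^\top U|=\mathbb E\sqrt{(b+a^\top m)^2+K_G^2(a^\top DY)^2}\ge\sqrt{(b+a^\top m)^2+a^\top\Sigma a}\ge\mathbb E|b+a^\top X_k|.$$
So the value of the move at $\xi$ is at most $\mathbb Ef(\xi+U)$. Also $|U|_p\le t(1+K_G|T_1|)$. The proof of Corollary 5.1 now gives $\bar R_r(\epsilon)\le R_r(\kappa\epsilon)$, with
$$\kappa=1+K_G(\mathbb E|T_1|^r)^{1/r}<\infty.$$

**The case $r\ge2$, $p>1$.** Let $q<\infty$ be conjugate to $p$, and fix an integer $j\ge2$ with $2j\ge q$. By [1], one can construct in polynomial time sign vectors $b_1,\dots,b_M\in\{\pm1\}^d$ whose uniform distribution has unbiased, $2j$-wise independent coordinates. The moments of $b^\top a$ up to order $2j$ are then those of a Rademacher sum. Khintchine's inequalities give
$$|a|/\sqrt3\le\Big(\frac1M\sum_l|b_l^\top a|^q\Big)^{1/q}\le\sqrt{2j}\,|a|.$$
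Let $B$ have columns $cb_l$, with a rational $c\in[\sqrt3M^{-1/q},2M^{-1/q}]$. Comparing support functions shows that the image of the $\ell_p$ unit ball under $B$ contains the Euclidean unit ball. It is contained in the Euclidean ball of radius $C=2\sqrt{2j}$.

Take $f$ from Corollary 5.2 and use the loss $f\circ B$, with $\hat P$ concentrated at zero. In case (a), $R_r(1)\ge\kappa_s^s-\delta$. In case (b), $R_r(\kappa)\le(C\kappa)^s+\delta C\kappa$. Choosing $s<2$ with $\kappa_s>C\kappa$, and $\delta$ small, separates the cases.

**The case $1<p<2$.** For $f(\xi)=|A\xi|_1$ and $\hat P$ concentrated at zero,
$$R_r(\epsilon)=\epsilon\|A\|_{p\to1}=\epsilon\|A^\top\|_{\infty\to q},$$
where the conjugate exponent $q$ exceeds two. The second result above applies. □

**Remark (Bounded support).** The positive results need unrestricted support. Take $B$ as above for $p=\infty$ and $j=2$. By Corollary 5.2, it is NP-hard to decide whether the maximum of $f\circ B$ over $[-1,1]^M$ is at least $\kappa_s^s-\delta$ or at most $16+4\delta$.

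If the support is restricted to this cube and $\epsilon=M$, then the ball around the Dirac measure at zero contains every measure on the cube. With box support, the worst case value of a nonnegative shortfall sum is therefore NP-hard to approximate within any constant factor. This holds for every $r$ and $p$, including the choice $r=p=1$ of [23].

## 6 Conclusion

For sums of maxima, the Euclidean ground norm, unrestricted support and orders $1\le r\le2$, quadratic decision rules chosen separately for each atom and each distance are optimal in the worst case. Unless $\mathrm P=\mathrm{NP}$, no polynomial time method guarantees a smaller enlargement of the radius on any stable class of terms.

For shortfall sums the threshold is the $L^r$ norm of $1/\chi$, the scale variable of a Student distribution with two degrees of freedom. This explains why it is finite exactly for orders below two. A modeller who chooses such an order obtains a guarantee that is independent of the dimension, the sample size and the number of shortfalls. At order two no such guarantee is possible.

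We have not found a closed form for the gap when the terms have three or more pieces. The exact thresholds for $r<2<p$ also remain open.
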